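\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\inv}{inv}

\begin{document}

\title{\textbf{Group Sequential Crossover Trial Designs that Retain Strong Familywise Error Control under Persistent Carryover}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Running Head:} Crossover Trials with Persistent Carryover.\\

\noindent\textbf{Abstract:} Group sequential crossover trials are known to control the familywise error rate strongly when there is no carryover. We ask which treatment sequences preserve this guarantee, with the analysis unchanged, when a response may depend arbitrarily on the set of treatments already received. We assume normal responses, known variances, period-balanced complete blocks and a common group size, and we state the null hypotheses in terms of treatment histories. Control holds for all stopping boundaries if and only if the sequences are min-wise independent, a property that arose in the indexing of web pages. Every Williams design with $D\ge4$ treatments lacks it, and has worst-case error rate one. We then construct, for every $D$, sequences that protect simultaneously against this persistent carryover and against first-order carryover. They need a group size divisible only by $\lcm(1,\dots,D)$, which period balance already demands of the sequential design. Power and expected sample size in the absence of carryover are unaltered. We also find the exact group sizes needed when the order of the most recent treatments matters, and illustrate the results with the TOMADO trial.

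\section{INTRODUCTION}

In a crossover trial, a treatment given in one period may affect the responses in later periods. The usual precaution is a design of Williams (1949), in which each treatment directly follows each other treatment equally often. This addresses carryover lasting one period, and Senn (1992) argued that such simple models give no guaranteed protection against the carryover that might really occur.

Grayling et al.\ (2017) introduced group sequential crossover trials in which several experimental treatments are compared with a control and may be dropped at interim analyses. Assuming no carryover, they proved that the familywise error rate is largest under the global null hypothesis. With two treatments this assumption matters little for the type-I error rate, since identical treatments leave identical residues (Willan and Pater, 1986). With more treatments the position changes. An effective treatment can leave a residue that distorts the comparison of an ineffective one with the control. It is therefore \emph{strong} control that is at risk, and a simulation in which all treatments are identical will not reveal the problem.

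We study carryover that persists, meaning that the response depends in an arbitrary way on which treatments have been received so far. For example, a treatment may bring a lasting improvement, or patients may judge each treatment against the best one that they have tried. Earlier work has considered first-order carryover proportional to the direct effect (Kempton et al., 2001), the mean squared error of unadjusted estimates under first-order carryover (Neumann and Kunert, 2018), and general history dependence with two treatments (Jiang and Ding, 2025). For a prime power number of treatments, Williams (1949) also balanced additive effects of all lags. We know of no work that identifies the designs whose error rate survives persistent carryover.

We show that they are exactly the designs whose sequences are min-wise independent in the sense of Broder et al.\ (2000). Those authors proved that such a family on $r$ symbols has size divisible by $\lcm(1,\dots,r)$, and Takei et al.\ (2000) attained this size. For a single-stage trial this is far more than a Williams design requires. In the sequential design, however, one group size must accommodate every possible number of remaining treatments, so it is already a multiple of $\lcm(1,\dots,D)$.

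To make use of this coincidence without losing Williams' balance, we strengthen the theorem of Takei et al.\ (2000). For every $r$, we construct a min-wise independent family of the optimal size that is also balanced in every two consecutive periods. When $r$ is a prime power or is sufficiently large, we obtain balance in every two periods. Small families with the latter balance alone are known (Kuperberg et al., 2017), and min-wise independent families with group structure have been found by computer for small $r$ (Iurlano and Raidl, 2024). To our knowledge, the two properties have not previously been combined at the optimal size for general $r$.

\section{METHODS}

\subsection{Notation, Hypotheses and Analysis}

We use the design of Grayling et al.\ (2017). There are $D\ge2$ treatments $0,\dots,D-1$, where $0$ is the control, and at most $L$ stages, each with $n$ new patients. A \emph{sequence} on $r$ treatments is an ordering of $\{0,\dots,r-1\}$, and a \emph{list} is a collection of sequences with repeats allowed. The \emph{full list} contains each of the $r!$ sequences once.

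Lists $S_2,\dots,S_D$ are fixed in advance. When the set of remaining treatments is $R$, with $|R|=r$, its members are relabelled $0,\dots,r-1$ in increasing order, and $n/|S_r|$ patients are allocated to each member of $S_r$. Each $S_r$ is \emph{period balanced}: every treatment occurs equally often in every period. Thus $r$ divides $|S_r|$, which divides $n$. Writing $N_r=\lcm(1,\dots,r)$, it follows that
\begin{equation}\label{div}
N_D \text{ divides } n.
\end{equation}

A \emph{history} is a string $w=(w_1,\dots,w_j)$ of distinct treatments. A patient whose first $j$ treatments are $w$ gives the response
\[
y=\mu_0+\pi_j+\theta(w)+b+\epsilon
\]
in period $j$. The patient effects $b\sim N(0,\sigma_b^2)$ and the residuals $\epsilon\sim N(0,\sigma_e^2)$ are all independent, and their variances are known. There is no carryover if $\theta(w)=\tau_{w_j}$, where $\tau_0=0$.

The analysis always assumes that there is no carryover. At analysis $l$, that model is fitted by generalised least squares, and the estimate of $\tau_d$ is divided by its model-based standard error to give $Z_{dl}$. There are finite boundaries $f_l\le e_l$, with $f_L=e_L$. A remaining experimental treatment $d$ is dropped for futility if $Z_{dl}<f_l$, and is dropped with its null hypothesis rejected if $Z_{dl}\ge e_l$. The trial continues while an experimental treatment remains. The \emph{nominal level} $\alpha$ is the probability of at least one rejection when $\theta\equiv0$.

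Let $w^d$ denote $w$ with the labels $0$ and $d$ interchanged. The null hypotheses are
\[
H_{0d}:\quad \theta(w)\le\theta(w^d)\ \text{ for every history } w \text{ ending in } d .
\]
In words, $d$ never gives a better response than the control would give if the two changed places. Without carryover, this is the usual hypothesis $\tau_d\le0$. It holds in particular if $d$ is a \emph{copy of the control}, meaning that $\theta(w)=\theta(w^d)$ for all $w$, whatever the other treatments do.

We consider the following forms of carryover. The functions $g$, $h_j$ and $h_{ij}$ are arbitrary, so interaction with the current treatment and with the period is allowed.
\begin{itemize}
\item \emph{Persistent:} $\theta(w)=g(\{w_1,\dots,w_{j-1}\},w_j)$.
\item \emph{First-order:} $\theta(w)=h_j(w_{j-1},w_j)$ for $j\ge2$, and $\theta(w)=0$ for $j=1$.
\item \emph{All lags:} $\theta(w)=\sum_{i<j}h_{ij}(w_i,w_j)$.
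\item \emph{Memory $m$:} $\theta(w)$ is any function of the \emph{$m$-summary} of $w$. This records the last $\min(j,m+1)$ treatments in order, and the unordered set of those before them. Memory $0$ is persistent carryover, and memory $D-2$ is unrestricted.
\end{itemize}
A simple persistent model is \emph{best-so-far} carryover,
\begin{equation}\label{best}
\theta(w)=\tau_{w_j}+\gamma\max_{i<j}\tau_{w_i},\qquad \gamma\le1,
\end{equation}
where the maximum is taken as zero for $j=1$. In this model, if $w$ ends in $d$ then
\begin{equation}\label{kappa}
\theta(w)-\theta(w^d)=\tau_d(1-\gamma\kappa)\quad\text{for some }\kappa\in[0,1],
\end{equation}
with $\kappa=0$ if $w$ does not contain the control. Hence $H_{0d}$ is again exactly $\tau_d\le0$.

We say that the lists \emph{protect} against a class of functions $\theta$ if the probability of rejecting a true $H_{0d}$ is at most the nominal level for every $\theta$ in the class, every $L$ and all boundaries. The relevant properties of a list on $r$ treatments are as follows.
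\begin{itemize}
\item It is \emph{min-wise independent} if $p(d,X)=1/|X|$ for every set $X$ of treatments and every $d\in X$. Here $p(d,X)$ is the proportion of sequences in which $d$ comes first among $X$.
\item It is \emph{$m$-uniform} if, for each $j$, all $m$-summaries of length $j$ are equally frequent in its first $j$ periods. For $m=0$ this is equivalent to min-wise independence (Appendix A).
\item It is \emph{pairwise balanced} if, in any two periods, all ordered pairs of distinct treatments are equally frequent. It is \emph{adjacent balanced} if this holds in any two consecutive periods, which implies Williams' balance.
\end{itemize}

\subsection{Familywise Error Rate Control}

The \emph{history through $a$} of a sequence is its initial segment ending in $a$. For a stage in which $R$ remains, let $\Delta_d(R)$ be the average, over the sequences used, of $\theta$ at the history through $d$ minus $\theta$ at the history through $0$. Let $R_k$ be the set of treatments in stage $k$.

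\begin{lemma}\label{rep}
There is a centred normal array $(Z^0_{dl})$, whose distribution depends on neither $\theta$ nor the lists, such that each $Z^0_{dl}$ has variance one and
\begin{equation}\label{Z}
Z_{dl}=Z^0_{dl}+\Big(\frac{n}{2l\sigma_e^2}\Big)^{1/2}\sum_{k=1}^l\Delta_d(R_k)\qquad\text{whenever }d\in R_l .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{thm}\label{suff}
\begin{enumerate}
\item If every $S_r$ is $m$-uniform, the lists protect against memory $m$.
\item If every $S_r$ is min-wise independent and adjacent balanced, the lists protect against all sums of persistent and first-order carryover.
\item If every $S_r$ is min-wise independent and pairwise balanced, the lists protect against all sums of persistent carryover and carryover of all lags.
\end{enumerate}
\end{thm}
\begin{proof}
In each case, the average of $\theta$ at the history through a given treatment depends on the list only through frequencies that equal those of the full list. So $\Delta_d(R)$ can be computed from the full list. That list is invariant under interchanging $0$ and $d$. Therefore $\Delta_d(R)$ is the full-list average of $\theta(w)-\theta(w^d)$, with $w$ the history through $d$. It is non-positive if $H_{0d}$ is true.

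We finish with a pathwise comparison, as in Magirr et al.\ (2012) and Grayling et al.\ (2017). Suppose that a true $H_{0d}$ is rejected at analysis $l$. By \eqref{Z}, $Z^0_{dk}\ge Z_{dk}\ge f_k$ for $k<l$, and $Z^0_{dl}\ge e_l$. The stopping rules applied to $Z^0_{d1},Z^0_{d2},\dots$ would thus reject at or before analysis $l$. The probability that they reject for some $d$ is $\alpha$.
\end{proof}

The condition in part (1) is also necessary. For $m=0$, it is forced even by the single model \eqref{best} with $\gamma$ fixed.

\begin{thm}\label{nec}
Let $\Theta$ be the class with memory $m$. Alternatively, let $m=0$ and let $\Theta$ be the class \eqref{best} for a fixed non-zero $\gamma\le1$.
\begin{enumerate}
\item If $S_D$ is not $m$-uniform then, for every $L$ and all boundaries, the supremum of the familywise error rate over $\Theta$ is one.
\item If some $S_r$ is not $m$-uniform then, for any $\alpha_0,\eta\in(0,1)$, there are two-stage boundaries with nominal level at most $\alpha_0$ whose familywise error rate exceeds $1-\eta$ at some $\theta\in\Theta$.
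\end{enumerate}
Consequently, the lists protect against $\Theta$ if and only if they are all $m$-uniform.
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

A min-wise independent list has size divisible by $N_D$, since each $k\le D$ must divide it, and $N_D\ge D(D-1)$. A Williams design has $D$ or $2D$ sequences. Part (1) therefore applies, with $m=0$, to every Williams design with $D\ge4$, and to every single Latin square with $D\ge3$. As $N_D>D(D-1)$ for $D\ge5$, it then applies even to a complete set of orthogonal Latin squares.

\subsection{Design Characteristics}

We next show that min-wise independence and the classical forms of balance can be achieved together, in a list of the least possible size.

\begin{thm}\label{exist}
\begin{enumerate}
\item For every $r\ge2$, there is a list of $N_r$ sequences that is min-wise independent and adjacent balanced.
\item If $r$ is a prime power, there is a list of $N_r$ sequences that is min-wise independent and pairwise balanced.
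\item The conclusion of part (2) also holds for all sufficiently large $r$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

\begin{cor}\label{free}
Take any design of Section 2.1. Keeping $n$, $L$, the boundaries and the analysis, its lists can be replaced by lists that protect against all sums of persistent and first-order carryover. In the absence of carryover, the power and the distributions of the numbers of patients and observations are unchanged. If $D\le5$, or if $D\le9$ and $120$ divides $n$, first-order carryover may be replaced by carryover of all lags.
\end{cor}
\begin{proof}
By \eqref{div}, $N_r$ divides $n$ for all $r\le D$, so Theorems~\ref{exist} and~\ref{suff} apply. Without carryover, $\Delta_d(R)=\tau_d$ for all lists, so by Lemma~\ref{rep} the course of the trial has the same distribution as before.

For the last statement, the only $r\le9$ that is not a prime power is $6$. There we use the $120$ images of one sequence under the sharply $3$-transitive group $\mathrm{PGL}(2,5)$. In any three periods, all triples of distinct treatments are equally frequent. Each $0$-summary is determined by the first three or the last three periods, so the list is $0$-uniform as well as pairwise balanced.
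\end{proof}

If the last treatment may interact with the set of earlier ones, protection has a price, which can be given exactly. Put
\[
N_{r,m}=\frac{r!}{(r-m)!}\,N_{r-m}\quad(r>m),\qquad N_{r,m}=r!\quad(r\le m).
\]

\begin{thm}\label{price}
Lists that protect against memory $m$ exist for group size $n$ if and only if $\lcm(N_{2,m},\dots,N_{D,m})$ divides $n$. This number equals $N_D$ for $m=0$, and equals $D!$ for unrestricted carryover. It exceeds $N_D$ whenever $m\ge1$ and $D\ge4$.
\end{thm}
\begin{proof}
The criterion follows from Theorem~\ref{nec} and Lemma~\ref{flow} in Appendix A, and the two values follow by substitution. Now let $m\ge1$, and let $r=2^k\ge4$ be the largest power of two not exceeding $D$. An $m$-uniform list is $1$-uniform, so $N_{r,1}=rN_{r-1}$ divides $N_{r,m}$. It is a multiple of $2^{2k-1}$, whereas $N_D$ is not.
\end{proof}

For $D=4,5,6$, the least group sizes are thus $12,60,60$ for persistent plus first-order carryover. They are $24,120,360$ for memory $1$, and $24,120,720$ for unrestricted carryover.

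\section{EXAMPLE: TOMADO}

TOMADO compared three treatments for sleep apnoea with a control (Quinnell et al., 2014). We follow Grayling et al.\ (2017) in taking $\sigma_e^2=6.51$. The carryover below is hypothetical, and is not inferred from the trial's data.

Let $S_4$ be the Williams square
\[
0132,\quad 1203,\quad 2310,\quad 3021,
\]
and suppose that \eqref{best} holds with $\tau_1=\tau_2=c>0$ and $\tau_3=0$. Treatment $3$ comes after an effective treatment in three sequences, but the control does so in only two. Hence $\Delta_3=\gamma c/4$, and the true hypothesis $H_{03}$ is rejected at the first analysis with probability
\[
1-\Phi\Big\{e_1-\frac{\gamma c}{4}\Big(\frac{n}{2\sigma_e^2}\Big)^{1/2}\Big\}.
\]
This is a lower bound on the familywise error rate, and is exact if $L=1$. Table~\ref{tab} evaluates it for a single stage of $96$ patients, with the one-sided 5\% Dunnett boundary $e_1=2.062$. The nominal level is exceeded once $\gamma c$ is above about $0.62$. In a sequential trial of the same total size the inflation may be smaller, because the effective treatments may leave early, but its supremum is still one.

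\begin{table}[h]
\centering
\caption{Familywise error rate of a single-stage design with nominal level $0.05$, to two decimal places, when treatment $3$ is the only ineffective treatment}\label{tab}
\begin{tabular}{lrrrrr}
\hline
$\gamma c$ & 0 & 0.5 & 1 & 2 & 4\\
\hline
Williams square & 0.02 & 0.04 & 0.08 & 0.24 & 0.74\\
List \eqref{A4} & 0.02 & 0.02 & 0.02 & 0.02 & 0.02\\
\hline
\end{tabular}
\end{table}

The remedy is to take $S_2$ and $S_3$ to be the full lists, and $S_4$ to be the twelve even permutations
\begin{equation}\label{A4}
\begin{array}{cccccc}
0123&0231&0312&1032&1203&1320\\
2013&2130&2301&3021&3102&3210.
\end{array}
\end{equation}
These form the familiar complete set of orthogonal Latin squares of order four, so they are pairwise balanced. Each $0$-summary is determined by the first two or the last two periods, so they are also min-wise independent.

The designs of Grayling et al.\ (2017) have $n=36$ or $n=48$, and all can use these lists. In particular, their three-stage design with $240.3$ expected observations under the global null hypothesis, against $360$ for their single-stage design, keeps this saving. It gains strong control under any sum of persistent carryover and carryover of all lags. With $n=48$ the full list may be used for $S_4$, and then no restriction on $\theta$ is needed.

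\section{DISCUSSION}

The requirement that one group size suit every number of remaining treatments appears at first to be only an inconvenience. We have shown that it supplies exactly the divisibility needed for protection against persistent carryover, and that Williams' balance can be kept at the same time. The gain comes entirely from the choice of sequences, and no carryover parameter is estimated.

The guarantee concerns the hypotheses $H_{0d}$ as we have stated them. A treatment with no direct effect but a harmful residue of its own need not satisfy $H_{0d}$. No period-balanced list can prevent a lasting residue of this kind from flattering that treatment in the unadjusted analysis, because the control must sometimes come after it. Similarly, when carryover is present, our lists estimate the contrast averaged over all orders of the remaining treatments. This need not equal the first-period contrast.

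We have retained the assumptions of normality, known variances and no drop-out. We have also taken $\theta$ to be the same for all patients. Carryover that varies between patients would alter the covariances, and is not covered.

Finally, one combinatorial question is only partly answered. Theorem~\ref{exist} gives adjacent balance for every $r$, but leaves pairwise balance at size $N_r$ undecided for finitely many $r$ that are not prime powers. The first of these is $r=6$, where $120$ sequences suffice and we do not know whether $60$ do.

\appendix
\refstepcounter{section}
\section*{APPENDIX A: FURTHER TECHNICAL DETAILS}

\begin{proof}[Proof of Lemma~\ref{rep}]
Let $Y$, $X$ and $\Sigma$ be the responses, design matrix and covariance matrix of the fitted model at analysis $l$. The matrix $X$ has full column rank, because the first stage is period balanced and contains every treatment. Let $v$ have entries $1$ at observations on $d$, $-1$ at observations on the control, and $0$ elsewhere.

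Every patient so far has received both treatments once, so $\Sigma v=\sigma_e^2v$. Also $v=Xa$ for some vector $a$, since the control indicator is the intercept column minus the other treatment columns. Multiplying the normal equations $X^{\mathrm T}\Sigma^{-1}(Y-X\hat\beta)=0$ by $a^{\mathrm T}$ gives $v^{\mathrm T}Y=v^{\mathrm T}X\hat\beta$. By period balance, the right side is $ln\hat\tau_{dl}$. Thus $\hat\tau_{dl}=v^{\mathrm T}Y/(ln)$, with model-based variance $2\sigma_e^2/(ln)$.

Generate independent residuals $\epsilon_{ikd}$ in advance, for every patient $i$, stage $k$ and treatment $d$. This does not alter the model, as $R_k$ depends only on earlier stages. The intercept, patient effects and period effects cancel from $v^{\mathrm T}Y$. We obtain \eqref{Z} with
\[
Z^0_{dl}=(2ln\sigma_e^2)^{-1/2}\sum_{k=1}^l\sum_{i=1}^n(\epsilon_{ikd}-\epsilon_{ik0}).\qedhere
\]
\end{proof}

For a list on $r$ treatments, write $P(t)$ for the proportion of sequences that have an initial segment with summary $t$. A $0$-summary is a pair $(A,d)$ with $d\notin A$, and
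\[
p(d,X)=\sum_{A\cap X=\emptyset}P(A,d).
\]
For fixed $d$, M\"obius inversion recovers the $P(A,d)$ from the $p(d,X)$. The full list is both min-wise independent and $0$-uniform, so these two properties are equivalent. This equivalence is known from the literature on min-wise independence (Broder et al., 2000; Takei et al., 2000). The common count of the summaries $(A,d)$ with $|A|=j$, in such a list of size $N$, is
\begin{equation}\label{nu}
\nu_j=\frac{N}{r\binom{r-1}{j}}.
\end{equation}
We shall use the identity (Farhi, 2009)
\begin{equation}\label{farhi}
\lcm\Big\{r\tbinom{r-1}{j}:0\le j\le r-1\Big\}=N_r .
\end{equation}

Now fix $m$. The \emph{state} of a history of length $j$ records its last $\min(j,m)$ treatments in order, and the set of those before them. An $m$-summary amounts to a state together with one further treatment, and it determines the next state. So the summaries are the edges of a layered directed graph on the states, and sequences correspond to paths of length $r$ from the empty state. A \emph{flow} is a non-negative weighting of the edges that is conserved at all states of lengths $1,\dots,r-1$. The summary counts of a list form an integer flow. Conversely, every integer flow arises from a list, as one sees by removing paths one at a time.

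The case $m=0$ of the next lemma is due to Broder et al.\ (2000) and Takei et al.\ (2000).

\begin{lemma}\label{flow}
An $m$-uniform list of size $N$ on $r$ treatments exists if and only if $N_{r,m}$ divides $N$. Any such list is period balanced.
\end{lemma}
\begin{proof}
The required counts are $N/r!$ times those of the full list, so they form a flow. A list exists exactly when they are integers, that is, when the number of summaries of each length $j$ divides $N$. This number is $r!/(r-j)!$ for $j\le m+1$, and
\[
\frac{r!}{(r-m)!}\,(r-m)\binom{r-m-1}{j-m-1}
\]
for $j\ge m+1$. By \eqref{farhi}, the least common multiple of these numbers is $N_{r,m}$. Period balance holds because a summary determines the current treatment.
\end{proof}

\refstepcounter{section}
\section*{APPENDIX B: TECHNICAL PROOFS}

\begin{lemma}\label{bias}
Let $m$ and $\Theta$ be as in Theorem~\ref{nec}, but defined on $r$ treatments. If a period-balanced list is not $m$-uniform, there are $\theta\in\Theta$ and $d\ne0$ such that $d$ is a copy of the control and $\Delta_d>0$.
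\end{lemma}
\begin{proof}
Suppose that there are no such $\theta$ and $d$. We show that the list is $m$-uniform.

First let $\Theta$ be the class with memory $m$. For a summary $t$ ending in $d\ne0$, let $\theta$ be plus or minus the indicator that the summary is $t$ or $t^d$. Then $d$ is a copy of the control, and $\Delta_d=\pm\{P(t)-P(t^d)\}$. Hence
\begin{equation}\label{swap}
P(t)=P(t^d)\qquad\text{for every $t$ ending in $d\ne0$.}
\end{equation}
Call a state \emph{control-free} if it does not contain $0$. By \eqref{swap}, the edges leaving a control-free state all have the same proportion. Every edge entering a control-free state leaves another control-free state. Induction on length now shows that each edge leaving a control-free state has the same proportion as in the full list. This covers all summaries ending in $0$, and \eqref{swap} covers the rest.

Next let $\Theta$ be the class \eqref{best}. Take $d\ne0$ and a set $X$ containing $d$, and let $X^d$ be $X$ with $0$ and $d$ interchanged. We choose $\tau$ with $\tau_0=\tau_d=0$ as follows.
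\begin{itemize}
\item If $0\notin X$, put $\tau_a=1$ for $a\in X\setminus\{d\}$ and $\tau_a=0$ otherwise. The mean carryover is $\gamma\{1-p(d,X)\}$ onto $d$, and $\gamma\{1-p(0,X^d)\}$ onto the control.
\item If $0\in X$, put $\tau_a=0$ for $a\in X$ and $\tau_a=-1$ otherwise. By period balance, the mean carryover onto $x\in\{0,d\}$ is $-\gamma\{p(x,X)-1/r\}$.
\end{itemize}
In both cases $\Delta_d=\gamma\{p(0,X^d)-p(d,X)\}$. Suppose that $\gamma>0$. Then
\begin{equation}\label{ineq}
p(d,X)\ge p(0,X^d)\qquad\text{for all } d\in X,\ d\ne0 .
\end{equation}
If $0\in X$ then $X^d=X$, so $p(0,X)$ is the least of $|X|$ numbers summing to one, and $p(0,X)\le1/|X|$. On the other hand, period balance gives
\[
\sum_{X\ni0,\ |X|=k}p(0,X)=\frac1r\sum_{j=1}^r\binom{r-j}{k-1}=\frac1k\binom{r-1}{k-1}.
\]
Therefore $p(0,X)=1/|X|$ whenever $0\in X$. By \eqref{ineq}, $p(d,X)\ge1/|X|$ for all $X$ and all $d\in X$, and summing over $d$ forces equality. For $\gamma<0$, the same argument applies with the inequalities reversed.
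\end{proof}

\begin{proof}[Proof of Theorem~\ref{nec}]
1. Take $\theta$ and $d$ from Lemma~\ref{bias}, applied to $S_D$. For every $c>0$, $c\theta$ belongs to $\Theta$ and satisfies $H_{0d}$. By \eqref{Z}, the probability that $Z_{d1}\ge e_1$ tends to one as $c\to\infty$.

2. By part (1), we may assume that $S_D$ is $m$-uniform and that $r<D$. Put $R=\{0,\dots,r-1\}$, and take $\theta$ and $d$ from Lemma~\ref{bias}, applied to $S_r$. Let $\Delta>0$ be the resulting value of $\Delta_d(R)$. For $c,C>0$, extend $c\theta$ to a member $\theta'$ of $\Theta$ on all $D$ treatments:
\begin{itemize}
\item for memory $m$, on histories not contained in $R$, put $\theta'(w)=-C$ if $w$ ends outside $R$, and $\theta'(w)=0$ otherwise;
\item for model \eqref{best}, give each treatment outside $R$ the direct effect $-C$.
\end{itemize}
Treatment $d$ is still a copy of the control. As in Theorem~\ref{suff}, $\Delta_a(R_1)$ is the full-list average of $\theta'(w)-\theta'(w^a)$, with $w$ the history through $a$. It follows, using \eqref{kappa} in the second case, that $\Delta_d(R_1)=0$, that $\Delta_a(R_1)$ is bounded independently of $C$ for $a\in R$, and that $\Delta_a(R_1)\to-\infty$ as $C\to\infty$ for $a\notin R$.

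Choose $e_2=f_2>0$ with $(D-1)\{1-\Phi(e_2)\}\le\alpha_0/2$, and put $e_1=-f_1=M\ge e_2$. By Bonferroni's inequality, the nominal level is at most $\alpha_0$. Now choose $c$, then $M$, then $C$, each large enough that the corresponding event below has probability above $1-\eta/3$:
\begin{itemize}
\item $Z^0_{d2}+\{n/(4\sigma_e^2)\}^{1/2}c\Delta\ge e_2$;
\item all experimental treatments in $R$ continue to stage two (here $M$ can be chosen independently of $C$);
\item all treatments outside $R$ are dropped at the first analysis.
\end{itemize}
When all three occur, $R_2=R$ and the true hypothesis $H_{0d}$ is rejected.

The final statement of the theorem follows from part (2) and Theorem~\ref{suff}.
\end{proof}

For the rest of this appendix, $N=N_r$ and flows refer to $0$-summaries. The numbers $\nu_j$ in \eqref{nu} are integers, by \eqref{farhi}.

\begin{proof}[Proof of Theorem~\ref{exist}(1)]
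Fix $1\le j\le r-1$. We seek non-negative integers $x(A,a,b)$, for $|A|=j$, $a\in A$ and $b\notin A$, such that
\begin{equation}\label{marg}
\sum_bx(A,a,b)=\nu_{j-1},\qquad \sum_ax(A,a,b)=\nu_j,\qquad \sum_Ax(A,a,b)=\frac{N}{r(r-1)} .
\end{equation}
Given these for all $j$, the list is built period by period. Begin $\nu_0$ sequences with each treatment. After period $j$, there are $\nu_{j-1}$ sequences that have used the set $A$ and end in $a$. Continue $x(A,a,b)$ of them with $b$, as the first equation permits. The second equation maintains $0$-uniformity, and the third gives balance in periods $j$ and $j+1$.

Put $q=\gcd(j,r-j)$ and $V=N/\binom rj$. Since $V=j\nu_{j-1}=(r-j)\nu_j$, it is a multiple of $\lcm(j,r-j)=j(r-j)/q$. Let $A^c$ be the complement of $A$, and define
\[
\rho_A(a)=|\{y\in A:y<a\}|,\qquad \inv(A)=|\{(y,y')\in A\times A^c:y>y'\}|,
\]
\[
\chi(A,a,b)=\inv(A)+\rho_A(a)-\rho_{A^c}(b).
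\]
Set $x(A,a,b)=qV/\{j(r-j)\}$ if $q$ divides $\chi(A,a,b)$, and $x(A,a,b)=0$ otherwise. These are integers. Each equation in \eqref{marg} holds provided that $\chi$ is equidistributed modulo $q$ over the terms of the sum. For the third, this uses $\binom rj j(r-j)=r(r-1)\binom{r-2}{j-1}$.

For the first two sums equidistribution is clear, as $\rho_{A^c}(b)$ and $\rho_A(a)$ run through $r-j$ and $j$ consecutive integers. For the third, fix $a\ne b$. Let $\inv'$ count those pairs in the definition of $\inv(A)$ that involve neither $a$ nor $b$. There are $a-\rho_A(a)$ pairs involving $a$, and $j-b+\rho_{A^c}(b)$ involving $b$. The pair $(a,b)$ is among both if $a>b$. Hence
\[
\chi(A,a,b)=\inv'+a-b+j-\mathbb I_{\{a>b\}},
\]
and it suffices to show that $\inv'$ is equidistributed.

As $A$ varies, $A\setminus\{a\}$ runs over the $(j-1)$-subsets of the other $r-2$ treatments. The generating function of $\inv'$ is therefore the Gaussian binomial coefficient (Stanley, 2012, Section 1.7)
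\[
\sum_Az^{\inv'}=\frac{(1-z^{r-j})(1-z^{r-j+1})\cdots(1-z^{r-2})}{(1-z)(1-z^2)\cdots(1-z^{j-1})}.
\]
We use the standard count of its zeros at roots of unity. Let $\zeta$ have order $k>1$, where $k$ divides $q$, and so divides both $j$ and $r$. At $\zeta$, the numerator has a zero of order $j/k$, and the denominator one of order $j/k-1$. Thus the polynomial vanishes at every $q$th root of unity other than $1$. This says that $\inv'$ is equidistributed modulo $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exist}(2)]
Identify the treatments with the field of order $r$, and let $\Gamma$ be the group of maps $y\mapsto uy+v$ with $u\ne0$. It is sharply $2$-transitive, so the images of any one sequence under $\Gamma$ form a pairwise balanced list. We split the flow \eqref{nu} into such orbits.

Let $s$ be the order of the stabiliser in $\Gamma$ of an edge $(A,d)$, and put $j=|A|$. We claim that $s$ divides $\nu_j$. The stabiliser acts freely on the treatments other than $d$, so $s$ divides both $r-1$ and $j$. In view of \eqref{farhi}, we need only consider primes $p$ that divide $s$. Such a prime does not divide $r$. Its exponent in $\binom{r-1}{j}$ is
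\[
\sum_{i\ge1}\Big(\Big\lfloor\frac{r-1}{p^i}\Big\rfloor-\Big\lfloor\frac{j}{p^i}\Big\rfloor-\Big\lfloor\frac{r-1-j}{p^i}\Big\rfloor\Big).
\]
Each term is $0$ or $1$, and it is $0$ if $p^i$ divides $s$ or if $p^i>r-1$. The exponent of $p$ in $sr\binom{r-1}{j}$ is therefore at most $\lfloor\log_p(r-1)\rfloor$, which is at most its exponent in $N_r$. This proves the claim.

Now take any non-zero $\Gamma$-invariant integer flow whose value on each edge is a multiple of the order of that edge's stabiliser. Choose a path in its support. The path has one edge in each layer, and $\Gamma$ preserves layers. So its $|\Gamma|$ images use any given edge either not at all, or exactly as many times as the order of that edge's stabiliser. All the edges that they use are in the support. Subtracting these images leaves a flow of the same kind, or zero. Repeating this step, starting from \eqref{nu}, gives the required list.
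\end{proof}

For part (3), we first build a list that is nearly pairwise balanced and contains many local switches, and then use the switches to remove the error. This strategy is borrowed from the absorbing method (R\"odl et al., 2006).

Let $r\ge4$. For a list $S$ and periods $i<k$, let $Q_{ik}(S)$ be the matrix whose $(a,b)$ entry counts the sequences with $a$ in period $i$ and $b$ in period $k$. Write $Q(S)$ for the array of these matrices, and $Q^*$ for $N/r!$ times the array of the full list. The entries of $Q^*$ are integers. Let $\|\cdot\|$ denote the sum of the absolute values of the entries.

A \emph{type} is a tuple $t=(i,k,a,a',b,b')$ of periods with $i+3\le k$ and four distinct treatments. Take a sequence with $a,a',b',b$ in periods $i,i+1,k-1,k$, and consider the two interchanges of periods $i\leftrightarrow i+1$ and $k-1\leftrightarrow k$. The sequence and the result of making both interchanges form a \emph{pair of type $t$}. To \emph{switch} the pair is to replace it by the two sequences in which just one interchange is made.

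The first interchange affects only the $0$-summaries of lengths $i$ and $i+1$, and the second only those of lengths $k-1$ and $k$. So a switch preserves the flow. Direct inspection shows that it subtracts
\[
W_t=(u_i-u_{i+1})\otimes(u_k-u_{k-1})\otimes(u_a-u_{a'})\otimes(u_b-u_{b'})
\]
from $Q$, where the $u$'s are unit vectors. Exchanging $a$ and $a'$ changes the sign of $W_t$.

\begin{lemma}\label{lattice}
If $S$ is min-wise independent of size $N$, then $\delta=Q(S)-Q^*$ is a sum of at most $r^2\|\delta\|$ arrays $W_t$, with repeats allowed.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the set of integer $r\times r$ matrices with zero diagonal and zero row and column sums. By period balance, each $\delta_{ik}$ lies in $\Lambda$. The matrices $\sum_{k>i}Q_{ik}$ and $\sum_{i<k}Q_{ik}$ are determined by the $0$-summary counts, so
\[
\sum_{k>i}\delta_{ik}=0\ \text{ for each } i,\qquad \sum_{i<k}\delta_{ik}=0\ \text{ for each } k.
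\]
For $0\le i<k\le r+1$, put $G_{ik}=\sum_{i'\le i,\ k'\ge k}\delta_{i'k'}\in\Lambda$. The last display gives $G_{i,i+1}=G_{i-1,i}$, so $G_{i,i+1}=0$ by induction. It then gives $G_{i,i+2}=0$. Since $\delta_{ik}=G_{ik}-G_{i-1,k}-G_{i,k+1}+G_{i-1,k+1}$, we obtain
\[
\delta=\sum_{1\le i,\ i+3\le k\le r}(u_i-u_{i+1})\otimes(u_k-u_{k-1})\otimes G_{ik}.
\]
There are fewer than $r^2/2$ terms, and $\|G_{ik}\|\le\|\delta\|$. It remains to write any $G\in\Lambda$ as a sum of at most $2\|G\|$ matrices $(u_a-u_{a'})\otimes(u_b-u_{b'})$ with four distinct labels.

Consider the bipartite graph joining row $a$ to column $b$ whenever $a\ne b$. The matrices just described are its $4$-cycles, with alternating signs. Having zero margins, $G$ is a sum of alternately signed cycles of total length $\|G\|$. We show by induction that a cycle of length $2h$ is a sum of at most $3(h-1)$ signed $4$-cycles, which suffices. The case $h=2$ is trivial. A cycle with a chord splits into shorter cycles of lengths $2h_1$ and $2h_2$, where $h_1+h_2=h+1$, and the induction applies. Each row is joined to all columns but one, so a chordless cycle with $h\ge3$ has $h=3$, and uses the same three labels for its rows and columns. A column with a fourth label is joined to all three rows, and splits the cycle into three $4$-cycles.
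\end{proof}

\begin{proof}[Proof of Theorem~\ref{exist}(3)]
Let $T\le r^6$ be the number of types. Assign non-negative real weights to the pairs of each type, subject to three sets of linear equations:
\begin{itemize}
\item the pairs of each type have total weight $N/(2T)$;
\item the weighted $0$-summary counts are the $\nu_j$;
\item the weighted value of $Q$ is $Q^*$.
\end{itemize}
There are at most $K=r^6+r2^{r-1}+r^4$ equations. Equal weights give a solution because, by symmetry under relabelling the treatments, every sequence then receives total weight $N/r!$. Hence there is a basic feasible solution, with at most $K$ non-zero weights.

Round these weights down. This gives a list made of disjoint pairs, with at least $N/(2T)-K$ pairs of each type. The sequences discarded have total weight at most $2K$. Since the $\nu_j$ are integers, the shortfall in the $0$-summary counts is an integer flow. Adding the at most $2K$ sequences into which it decomposes gives a min-wise independent list $S$ of size $N$.

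Each sequence contributes $\binom r2$ to $\|Q\|$, so $\|Q(S)-Q^*\|\le2Kr^2$. By Lemma~\ref{lattice}, $Q(S)-Q^*$ is a sum of at most $2Kr^4$ arrays $W_t$. We can remove them all by switching distinct pairs, provided that
\[
\frac{N_r}{2r^6}-K\ge2Kr^4 .
\]
By the prime number theorem, $N_r=\exp\{r+o(r)\}$, whereas $K=2^{r+o(r)}$. The inequality therefore holds for all large $r$. The switches preserve the flow, so the resulting list is min-wise independent and has $Q=Q^*$.
\end{proof}

\section*{REFERENCES}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Broder, A. Z., Charikar, M., Frieze, A. M. and Mitzenmacher, M. (2000). Min-wise independent permutations. \emph{Journal of Computer and System Sciences} 60: 630--659.
\item Farhi, B. (2009). An identity involving the least common multiple of binomial coefficients and its application. \emph{American Mathematical Monthly} 116: 836--839.
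\item Grayling, M. J., Wason, J. M. S. and Mander, A. P. (2017). Group sequential crossover trial designs with strong control of the familywise error rate. arXiv:1710.03492.
\item Iurlano, E. and Raidl, G. R. (2024). SAT-based search for minwise independent families. arXiv:2412.11811.
\item Jiang, Z. and Ding, P. (2025). Principled analysis of crossover designs: causal effects, efficient estimation, and robust inference. arXiv:2511.09215.
\item Kempton, R. A., Ferris, S. J. and David, O. (2001). Optimal change-over designs when carry-over effects are proportional to direct effects of treatments. \emph{Biometrika} 88: 391--399.
\item Kuperberg, G., Lovett, S. and Peled, R. (2017). Probabilistic existence of regular combinatorial structures. \emph{Geometric and Functional Analysis} 27: 919--972.
\item Magirr, D., Jaki, T. and Whitehead, J. (2012). A generalized Dunnett test for multi-arm multi-stage clinical studies with treatment selection. \emph{Biometrika} 99: 494--501.
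\item Neumann, C. and Kunert, J. (2018). On MSE-optimal crossover designs. \emph{Annals of Statistics} 46: 2939--2959.
\item Quinnell, T. G. et al.\ (2014). A crossover randomised controlled trial of oral mandibular advancement devices for obstructive sleep apnoea-hypopnoea (TOMADO). \emph{Thorax} 69: 938--945.
\item R\"odl, V., Ruci\'nski, A. and Szemer\'edi, E. (2006). A Dirac-type theorem for 3-uniform hypergraphs. \emph{Combinatorics, Probability and Computing} 15: 229--251.
\item Senn, S. J. (1992). Is the `simple carry-over' model useful? \emph{Statistics in Medicine} 11: 715--726.
\item Stanley, R. P. (2012). \emph{Enumerative Combinatorics}, Volume 1, 2nd edition. Cambridge University Press.
\item Takei, Y., Itoh, T. and Shinozaki, T. (2000). Constructing an optimal family of min-wise independent permutations. \emph{IEICE Transactions on Fundamentals} E83-A: 747--755.
\item Willan, A. R. and Pater, J. L. (1986). Carryover and the two-period crossover clinical trial. \emph{Biometrics} 42: 593--599.
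\item Williams, E. J. (1949). Experimental designs balanced for the estimation of residual effects of treatments. \emph{Australian Journal of Scientific Research} 2: 149--168.
\end{list}

\end{document}
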